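# Effective Sample Size of Separable Gaussian Curves and Conditional Density Estimation from Censored Ergodic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for functional ergodic data are usually derived from a hypothesis on conditional small ball probabilities that makes the sample behave like an independent one. We find what happens without it for stationary Gaussian curves in a Banach space, with separable covariance and an arbitrary autocorrelation $r$. We assume that $\psi(h)=-\log\mathbb P(\|X_1\|\le h)$ satisfies $\psi(Mh)\le\psi(h)/4$ for some $M$, as it does for Brownian motion. Let $\gamma_n$ be the expected maximum of $n$ terms of the scalar standard Gaussian sequence with autocorrelation $r$, and define $h_n$ by $\psi(h_n)=\gamma_n^2$. Suppose that $\gamma_n\to\infty$, which ergodicity implies. Then, for almost every target curve, the distance to the nearest of $n$ observed curves is almost surely of exact order $h_n$. At such a target, the minimax rate for the conditional density of an independently censored response, Hölder of order $b_1\le1$ in the covariate and Hölder in the response, is $h_n^{b_1}$. For a conditional mode with a quadratic peak it is $h_n^{b_1/2}$. A safeguarded local linear estimator attains both rates without knowing $r$.

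*AMS Subject Classification:* 62G07, 62G20, 62N01; Secondary: 60G15.

*Key words and phrases:* Ergodic data, functional covariate, small balls, Gaussian width, random censorship, minimax rate.

## 1. Introduction and Motivations

Let $(X_i)_{i\ge1}$ be a stationary sequence in a separable Banach space $E$, and let $Y_i$ be a real response with conditional density $f^{X_i}$. The responses are censored by i.i.d. variables $C_i$, so the data are $X_i$, $T_i=\min(Y_i,C_i)$ and $\Delta_i=\mathbf 1_{\{Y_i\le C_i\}}$. To estimate $f^x$ at a given curve $x$, one needs observations near $x$. The relevant quantities are

$$\phi_x(h)=\mathbb P(\|X_1-x\|\le h),\qquad N_n(h)=\#\{i\le n:\|X_i-x\|\le h\}.$$

Rouane, Ayad, Laksaci and Rahmani [19] study the local linear estimator of $f^x$ for ergodic data. They assume that the conditional small ball probabilities, given the past, have deterministic bounds whose average is asymptotic to $\phi_x(h)$. Their rates are therefore governed by $n\phi_x(h)$, as in the independent case. We ask which quantity replaces $n$ when this assumption is removed: *how many independent curves is an ergodic sample of $n$ curves worth?*

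We answer this question for Gaussian curves whose covariance is the product of a covariance operator and a scalar autocorrelation $r$, under a growth condition on the small ball exponent. Let $(\xi_i)$ be a real standard Gaussian sequence with autocorrelation $r$, and put

$$\gamma_n=\mathbb E\max_{i\le n}\xi_i .$$

Up to constant factors in the radius and in the threshold, the ball around $x$ is visited many times if $\log(1/\phi_x(h))<\gamma_n^2$, and is not visited otherwise. Thus the logarithm of the effective sample size is of order $\gamma_n^2$. For Brownian curves, the minimax rate for a Lipschitz conditional density is $1/\gamma_n$ at almost every $x$. In this model, correlations that tend to zero leave the rate unchanged, however slowly they do so. Ergodic sequences that are not mixing can give arbitrarily slow rates.

For independent curves, logarithmic minimax bounds are due to Mas [16], Chagny and Roche [4] and Meister [18]. Mixing curves are treated by Masry [17] and Ferraty and Vieu [6], under rates of mixing. The ergodic theory of Laïb and Louani [13], also used by Krebs [11], replaces these rates by conditions on conditional small ball probabilities. We know of no earlier matching upper and lower bounds that hold for every autocorrelation.

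On the probabilistic side, balls with a random centre were studied by Dereich [5], and visits of the Ornstein–Uhlenbeck process to small balls of Wiener space by Khoshnevisan, Levin and Méndez-Hernández [9]. The half of our threshold which says that a ball is empty follows from Gordon's comparison theorem [8] and the entropy bound of Kuelbs and Li [12]. Converses to Gordon's bound are known for convex index sets [1], but here the index set is finite. Our main step is a converse for arbitrary finite index sets. We split the sample into independent copies of decreasing amplitude and use each copy to correct the error left by the previous ones, while retaining a set of indices with a large expected maximum. One correction rests on the idea behind the Dvoretzky–Milman theorem, that a planar Gaussian image of a set has an almost circular convex hull. Correction by stages was used for the binary perceptron by Kim and Roche [10].

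Section 2 defines the estimator. Section 3 treats the visits to small balls, and then the conditional density and mode. The lemmas are proved in the Appendix.

## 2. Construction of the Estimator

We use the local linear weights of Barrientos-Marin, Ferraty and Vieu [2], in the censored form of [19]. Let $\delta$ and $\rho$ be measurable real functions on $E^2$ with $|\delta(x,u)|=\|u-x\|$ and $|\rho(u,x)|\le\|u-x\|$. A constant in the last inequality can be removed by rescaling $\rho$. For kernels $K,J$ and bandwidths $h_K,h_J$, write

$$K_j=K\big(\delta(x,X_j)/h_K\big),\qquad \rho_j=\rho(X_j,x),\qquad W_j=K_j(1-\widehat\lambda\rho_j).$$

Here $\widehat\lambda=\sum_j\rho_jK_j/\sum_j\rho_j^2K_j$ if this ratio is defined and at most $1/(2h_K)$ in absolute value, and $\widehat\lambda=0$ otherwise. This safeguard is an empirical form of the last condition in hypothesis (H.5) of [19]. When it is inactive, the $W_j$ are proportional to the weights used there. In all cases $K_j/2\le W_j\le3K_j/2$.

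Let $R_n(s)=\#\{j\le n:T_j\ge s\}$. The Kaplan–Meier estimator of the censoring survival function $\bar G$ is

$$\bar G_n(s)=\prod_{j\le n:\ \Delta_j=0,\ T_j\le s}\big(1-1/R_n(T_j)\big).$$

With the convention $0/0=0$, we set

$$\widehat f_n^x(y)=\frac{\sum_{j\le n}W_j\Delta_j\bar G_n(T_j)^{-1}J\big((y-T_j)/h_J\big)}{h_J\sum_{j\le n}W_j}.\tag{1}$$

The bandwidths are chosen from the data. Let $\widehat\nu$ be the largest integer $\nu\ge1$ with $N_n(2^{-\nu})\ge2^{8\nu^2}$, or $\widehat\nu=1$ if there is none, and take

$$h_K=2^{-\widehat\nu},\qquad h_J=2^{-\widehat\nu^2}.\tag{2}$$

This rule is designed for asymptotic purposes. It uses neither the law of the curves nor the smoothness of $f$.

## 3. Asymptotic Theory

### 3.1. Visits to small balls

Below, $c$ and $C$ are positive constants that may change from line to line. We write $B(x,h)$ for a closed ball, $B=B(0,1)$, $\psi_x=-\log\phi_x$ and $\psi=\psi_0$. Our hypotheses on the curves are the following.

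**(H.1)** The sequence $(X_i)$ is jointly Gaussian and centred. Its marginal law $\mu$ has support $E\ne\{0\}$, and for some autocorrelation function $r$,
$$\mathbb E\,\ell(X_i)\ell'(X_j)=r(i-j)\int\ell\ell'\,d\mu\qquad\text{for all }\ell,\ell'\in E^*.$$

**(H.2)** There is $M>1$ such that $\psi(Mh)\le\psi(h)/4$ for all $h>0$.

**Remarks on the hypotheses**

Hypothesis (H.1) places no restriction on $r$. Hypothesis (H.2) restricts only small radii, because $\log\psi(h)$ is asymptotic to a negative multiple of $h^2$ at infinity. It holds whenever $\psi(h)\asymp h^{-a}|\log h|^b$ at zero with $a>0$. This covers Brownian motion, fractional Brownian motion and their integrals, in the supremum and $L^2$ norms [15]. Iterating (H.2) gives

$$\psi(h)\ge ch^{-\alpha}\quad(h\le1),\qquad\alpha=\log4/\log M.\tag{3}$$

By log-concavity, $\psi$ is convex. It is therefore a continuous decreasing bijection of $(0,\infty)$.

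In this model, the conditional small ball hypothesis of [19] forces independence. Indeed, suppose that $r(k)\ne0$ for some $k\ge1$, and let $\lambda=(1-r(k)^2)^{-1/2}\in(1,\infty]$. The probability of $\|X_i-x\|<h$ given $X_{i-k}=u$ is lower semicontinuous in $u$, and equals $\phi_0(\lambda h)$ at $u=x/r(k)$. Since $\mu$ has full support, a deterministic bound on the conditional probability given the past is at least $\phi_0(\lambda h)$ for $i>k$. By Anderson's inequality, its ratio to $\phi_x(h)$ is at least $e^{\psi(h)-\psi(\lambda h)}>1$. By convexity and (H.2), this ratio even tends to infinity as $h\to0$.

**Theorem 1.** *Under* (H.1) *and* (H.2)*, there are positive constants $c_0,\gamma_*$, depending only on $\mu$ and $M$, such that the following hold for all $x\in E$, $h>0$ and $n\ge1$.*

(i) *If $\gamma_n\ge\gamma_*$ and $\psi_x(h)\le c_0\gamma_n^2$, then*
$$\mathbb P\big(N_n(20h)\ge e^{\gamma_n^2/8}\big)\ge1-e^{-\gamma_n}.$$

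(ii) *If $\gamma>0$, $\gamma\ge\gamma_n$ and $\psi_x(4h)\ge64M^2\gamma^2$, then*
$$\mathbb P\big(N_n(h)\ge1\big)\le3e^{-\gamma^2/2}.$$

***Proof of Theorem* 1.** We first recall some standard facts [3, 14]. Let $(H,|\cdot|)$ be the Cameron–Martin space of $\mu$. Its unit ball $U$ is compact in $E$, so $\|v\|\le\sigma|v|$ for some $\sigma$. Call $\ell\in E^*$ *normalized* if $\int\ell^2d\mu=1$. In that case $\sup_U\ell=1$. Anderson's inequality and the Cameron–Martin formula give

$$\psi\le\psi_x\quad(x\in E),\qquad\psi_v\le\psi+|v|^2/2\quad(v\in H).\tag{4}$$

For a finite set of indices $S$, put $\gamma(S)=\mathbb E\max_{i\in S}\xi_i$, with $\gamma(\emptyset)=-\infty$. For nonempty $S$, the variable $\max_S\xi-\gamma(S)$ is subgaussian with variance factor one, so each of its tails at $w$ is at most $e^{-w^2/2}$. Consequently,

$$\gamma(S_1\cup\dots\cup S_q)\le\max_j\gamma(S_j)+\sqrt{2\log q},\qquad\gamma(S)\le\sqrt{2\log\#S}.\tag{5}$$

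The proof uses three lemmas. The first collects known estimates, the second performs one correction, and the third is a form of Gordon's escape theorem.

**Lemma 1.** *Assume* (H.1)*, and let $h,s,w>0$.*

(a) *$\mu\big(hB+(\sqrt{2\psi(h)}+w)U\big)\ge1-e^{-w^2/2}$.*

(b) *The set $sU$ is covered by at most $e^{s^2/2+\psi(h)}$ balls of radius $2h$ with centres in $sU$.*

(c) *If $B(x,h)$ does not meet $sU$, then some normalized $\ell$ exceeds $s$ on $B(x,h)$. Moreover, $B(x,h)$ always meets $\sqrt{2\psi_x(h)}\,U$.*

**Lemma 2.** *Assume* (H.1)*. Let $S$ be a finite set of indices, let $v\in H$ satisfy $|v|\le\gamma(S)$, and let $t,w>0$. Put $s=\sqrt{2\psi(t)}+3w$. With probability at least $1-6e^{-w^2/2}$, there are a set $S'\subset S$ and a point $v'$, in a fixed finite subset of $sU$, such that*
$$\|X_i-v-v'\|\le3t\quad(i\in S'),\qquad\gamma(S')\ge\gamma(S)-|v|-3s.$$

**Lemma 3.** *Assume* (H.1)*. If $\gamma>0$ and $\gamma\ge\gamma_n$, then*
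$$\mathbb P\big(N_n(h)\ge1\big)\le\mu\big(B(x,h)+3\gamma U\big)+2e^{-\gamma^2/2}.$$

*Proof of part* (i). Write $\gamma=\gamma_n$. Let $p$ be the least integer with $(3/2)^p\ge M$, and put $c_0=1/(800(1+2p)^2)$. Let $m$ be the least positive integer with $2^m\ge2\sigma\gamma/h$. Since $\psi(h)\le\gamma^2$, (3) gives $m\le C\log\gamma$ for $\gamma\ge2$. For $1\le k\le m$, define

$$w=\frac{\gamma}{60m},\qquad t_k=(3/2)^kh,\qquad s_0=\sqrt{2\psi_x(h)},\qquad s_k=\sqrt{2\psi(t_k)}+3w.$$

By (H.2) and (4), $\psi(t_k)\le4^{-\lfloor k/p\rfloor}\psi_x(h)$. Hence

$$\sum_{k=0}^ms_k\le(1+2p)\sqrt{2\psi_x(h)}+3mw\le\gamma/10.\tag{6}$$

Put $a_k=a2^{-k}$ for $0\le k\le m$, where $a\in[1,2]$ is chosen so that $\sum_{k=1}^ma_k^2=1$. The assertion concerns only the law of the sample, so we may assume that

$$X_i=\sum_{k=1}^ma_kX_i^{(k)},$$

where $X^{(1)},\dots,X^{(m)}$ are independent copies of the whole sequence. We construct sets $S_k$ and vectors $z_k\in H$, depending only on the first $k$ copies, such that

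$$|z_k|\le a_ks_k,\qquad\gamma(S_k)\ge\gamma-\sum_{j=1}^k(2s_{j-1}+3s_j),\tag{7}$$

$$\Big\|\sum_{j=1}^ka_jX_i^{(j)}+z_k-x\Big\|\le h+3\sum_{j=1}^ka_jt_j\qquad(i\in S_k).\tag{8}$$

Take $S_0=\{1,\dots,n\}$, and let $z_0$ be given by Lemma 1(c). Suppose that step $k-1$ has succeeded, and put $v=z_{k-1}/a_k$. By (6) and (7),

$$|v|\le2s_{k-1}\le\gamma/5\le\gamma(S_{k-1}).$$

Conditionally on the first $k-1$ copies, apply Lemma 2 to $X^{(k)}$ with $S=S_{k-1}$ and $t=t_k$. Except with conditional probability at most $6e^{-w^2/2}$, the choices $S_k=S'$ and $z_k=-a_kv'$ satisfy (7) and (8). All choices are made from finite lists, so they can be made measurably.

Suppose that all $m$ steps succeed. Then $\|z_m\|\le2\sigma2^{-m}\gamma\le h$ and $\sum_ka_kt_k\le6h$, so (8) gives $\|X_i-x\|\le20h$ for every $i\in S_m$. By (6) and (7), $\gamma(S_m)\ge\gamma/2$, and (5) yields $\#S_m\ge e^{\gamma^2/8}$. The probability that some step fails is at most

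$$6m\exp\big(-\gamma^2/(7200m^2)\big).$$

Since $m\le C\log\gamma$, this is at most $e^{-\gamma}$ for large $\gamma$.

*Proof of part* (ii). By Lemma 3, it suffices to show that $A=B(x,h)+3\gamma U$ has measure at most $e^{-\gamma^2/2}$.

Suppose first that $\psi(3h)\ge56M^2\gamma^2$. Apply Lemma 1(b) with parameters $9M\gamma$ and $3Mh$, and divide all lengths by $3M$. This covers $3\gamma U$ by at most $\exp(41M^2\gamma^2+\psi(3Mh))$ balls of radius $2h$. The same number of balls of radius $3h$ cover $A$. By (4) and (H.2),

$$\mu(A)\le\exp\big(41M^2\gamma^2-\tfrac34\psi(3h)\big)\le e^{-\gamma^2}.$$

Suppose next that $\psi(3h)<56M^2\gamma^2$. If $B(x,h)$ contained a point $v$ of $4\gamma U$, then (4) would give

$$\psi_x(4h)\le\psi_v(3h)\le8\gamma^2+\psi(3h)<64M^2\gamma^2,$$

contrary to the assumption. By Lemma 1(c), some normalized $\ell$ therefore exceeds $4\gamma$ on $B(x,h)$. It exceeds $\gamma$ on $A$, so $\mu(A)\le e^{-\gamma^2/2}$. □

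#### 3.1.1. Application to the nearest curve

For $\gamma_n>0$, define $h_n$ by

$$\psi(h_n)=\gamma_n^2.\tag{9}$$

We call $x$ *regular* if $\psi_x(4h)\le5\psi(h)$ for all small $h$.

**Corollary 1.** *Assume* (H.1) *and* (H.2)*. Every $x\in H$ and $\mu$-almost every $x\in E$ is regular. If $\gamma_n\to\infty$ and $x$ is regular, then almost surely, for all large $n$,*

$$N_n(c_1h_n)=0\qquad\text{and}\qquad N_n(c_2h_n)\ge e^{\gamma_n^2/9}.\tag{10}$$

*The constants $c_1,c_2>0$ depend only on $\mu$ and $M$. The first relation holds at every $x$.*

**Proof.** Points of $H$ are regular by (4). By Lemma 1(a), the complement of $hB+2\sqrt{2\psi(h)}\,U$ has measure at most $e^{-\psi(h)}$, which is summable along $h=2^{-k}$ by (3). For almost every $x$, (4) then gives $\psi_x(2h)\le5\psi(h)$ for all small dyadic $h$. Regularity follows by monotonicity.

For a fixed integer $j$ and large $n$, (H.2) gives

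$$\psi_x(M^{-j}h_n)\ge4^j\gamma_n^2,\qquad\psi_x(4M^jh_n)\le5\cdot4^{-j}\gamma_n^2,$$

where only the second bound uses regularity. With $j$ large, Theorem 1 shows that $N_n(ch_n)=0$ and $N_n(Ch_n)\ge e^{\gamma_n^2/8}$, except with probability $O(e^{-\gamma_n})$. These probabilities are summable along $n_k=\min\{n:\gamma_n\ge k\}$.

By (5), $\gamma_{n+1}\le\gamma_n+2$. So for $k\ge3$ and $n_k\le n<n_{k+1}$, the numbers $\gamma_{n_k},\gamma_n,\gamma_{n_{k+1}}$ lie in $[k,2k]$. By (H.2), the corresponding radii differ by a factor of at most $M$. Also $\gamma_n<k+1$. The Borel–Cantelli lemma and the monotonicity of $N_n(h)$ in $n$ give (10). □

The next result describes the possible sizes of $\gamma_n$.

**Proposition 1.** *Assume* (H.1)*.*

(a) *If $(X_i)$ is ergodic, then $\gamma_n\to\infty$.*

(b) *If $\limsup_{k\to\infty}r(k)<1$, then $\gamma_n^2\asymp\log n$.*

(c) *Let $m_1<m_2<\cdots$ be positive integers, and put*
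$$r(k)=\prod_{l\ge1}\cos^2(\pi k2^{-m_l}),\qquad q=q(n)=\#\{l:2^{m_l}\le n\}.$$
*Then $(X_i)$ is ergodic, and $cq\le\gamma_n^2\le Cq\log(2q)$ whenever $q\ge1$.*

In particular, $m_l=\lceil l^{1/\theta}\rceil$ gives $\gamma_n^2=(\log n)^{\theta+o(1)}$ for any $\theta\in(0,1]$. Sparser sequences make $\gamma_n$ grow arbitrarily slowly.

**Remark 1.** In finite dimension, $\gamma_n$ does not determine the distance to the nearest observation. Let $X_i=(Z_0+Z_i)/\sqrt2$, with independent standard normal $Z_i$. Then $\gamma_n^2\sim\log n$, as for an independent sample of size $\sqrt n$. The nearest observation is nevertheless at distance of order $n^{-1}$ in probability, against $n^{-1/2}$ for that independent sample.

### 3.2. Minimax rate for the conditional density

We estimate on $\mathcal C=[-y_0,y_0]$, where $0<y_0<1$. Fix $b_1,b_2\in(0,1]$, $L\ge1$ and $p_0\in(0,1/3]$. We add the following hypotheses.

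**(A.1)** Given $(X_1,Y_1),\dots,(X_{i-1},Y_{i-1})$ and $X_i$, the response $Y_i$ has density $f^{X_i}$.

**(A.2)** For all $u,u'\in E$ and $y,y'\in[-1,1]$,
$$|f^u(y)-f^{u'}(y')|\le L\big(\|u-u'\|^{b_1}+|y-y'|^{b_2}\big),\qquad\int_1^\infty f^u\ge p_0.$$

**(A.3)** The $C_i$ are i.i.d. and independent of the sequence $(X_i,Y_i)$. Their survival function $\bar G$ is continuous, and $\bar G(1)>0$.

**(A.4)** Both kernels vanish outside $[-1,1]$. On that interval, $K$ is measurable and $0<\inf K\le K\le1$. The kernel $J$ is a continuously differentiable probability density.

Hypothesis (A.1) is the distributional form of the martingale condition (H.4)(iii) of [19]. It allows a response to influence later curves. Let $\mathcal P$ be the set of laws satisfying (H.1) and (A.1)–(A.3), with $\mu$, $r$ and $\bar G$ fixed. Write $\|\cdot\|_{\mathcal C}$ for the supremum norm on $\mathcal C$.

**Theorem 2.** *Assume* (H.2) *and* (A.4)*. There are constants $c,C>0$, independent of $r$ and $x$, with the following properties.*

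(i) *If $\gamma_n\to\infty$ and $x$ is regular, then the estimator* (1)–(2) *satisfies*
$$\lim_{n_0\to\infty}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\widehat f_n^x-f^x\|_{\mathcal C}>Ch_n^{b_1}\text{ for some }n\ge n_0\big)=0.$$

(ii) *If $\gamma_n\to\infty$, then for every $x$,*
$$\liminf_{n\to\infty}\ \inf_{\check f}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\check f-f^x\|_{\mathcal C}\ge ch_n^{b_1}\big)\ge\frac12,$$
*where $\check f$ ranges over all estimators based on $n$ observations.*

(iii) *If $\gamma_n$ is bounded, no estimator of $f^x$ is consistent in $\|\cdot\|_{\mathcal C}$ under every law in $\mathcal P$.*

*Parts* (ii) *and* (iii) *remain true if the uncensored responses are observed. They use only stationary laws, which are ergodic when $(X_i)$ is ergodic.*

***Proof of Theorem* 2.** For $s\in[-1,1]$, put

$$\varepsilon_j(s)=\frac{\Delta_j\mathbf 1_{\{-1<T_j\le s\}}}{\bar G(T_j)}-\int_{-1}^sf^{X_j}.$$

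For an integer $\nu\ge1$, with $K_j$ computed at bandwidth $2^{-\nu}$, define

$$Z_\nu=\sup_n\int_{-1}^1\frac{\big|\sum_{j\le n}K_j\varepsilon_j(s)\big|+\big|\sum_{j\le n}2^\nu\rho_jK_j\varepsilon_j(s)\big|}{N_n(2^{-\nu})\vee2^{8\nu^2}}\,ds.$$

We use three more lemmas, under the assumptions of the theorem.

**Lemma 4.** *Uniformly over $\mathcal P$, $\ \mathbb EZ_\nu\le C2^{-4\nu^2}$.*

**Lemma 5.** *Uniformly over $\mathcal P$, $\ \mathbb P\big(\sup_{s\le1}|\bar G_n(s)-\bar G(s)|>n^{-1/4}\big)\le Ce^{-c\sqrt n}$.*

**Lemma 6.** *For all small $h$, two stationary laws in $\mathcal P$ can be coupled so that their first $n$ triples $(X_i,Y_i,C_i)$ agree on $\{N_n(h)=0\}$, while their conditional densities satisfy $\|f_1^x-f_0^x\|_{\mathcal C}\ge ch^{b_1}$. Both laws are ergodic if $(X_i)$ is. Both $f_0^x$ and $f_1^x$ have second derivative at most $-1/8$ on $\mathcal C$. Their maximizers on $\mathcal C$ are interior points, at least $ch^{b_1/2}$ apart.*

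For (i), let $\nu_n$ be the largest integer with $2^{-\nu_n}\ge c_2h_n$. Then $\nu_n\to\infty$, and $\nu_n=O(\log\gamma_n)$ by (3). Hence $2^{8\nu_n^2}\le e^{\gamma_n^2/9}$ for large $n$. Apply Corollary 1, Lemma 4 with Markov's inequality, and Lemma 5. With probability tending to one as $n_0\to\infty$, uniformly over $\mathcal P$, we have for all $n\ge n_0$

$$\widehat\nu\ge\nu_n,\qquad n\ge N_n(h_K)\ge h_J^{-8},\qquad Z_{\widehat\nu}\le h_J^3,\qquad\sup_{s\le1}|\bar G_n-\bar G|\le n^{-1/4}.\tag{11}$$

We work on this event, with $n_0$ so large that $y_0+h_J<1$. Let $\widetilde f$ be (1) with $\bar G$ in place of $\bar G_n$, and put

$$\bar f(y)=\frac{\sum_jW_j\int J(t)f^{X_j}(y-h_Jt)\,dt}{\sum_jW_j}.$$

The weights are nonnegative, so (11) and (A.2) give

$$\|\widehat f_n^x-\widetilde f\|_{\mathcal C}\le Ch_J^{-1}n^{-1/4}\le Ch_J,\qquad\|\bar f-f^x\|_{\mathcal C}\le L\big(h_K^{b_1}+h_J^{b_2}\big).$$

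Next, $\sum_jW_j\ge cN_n(h_K)$ and $|\widehat\lambda|\le1/(2h_K)$. An integration by parts gives

$$\|\widetilde f-\bar f\|_{\mathcal C}\le\frac{\|J'\|_\infty}{h_J^2}\int_{-1}^1\frac{|\sum_jW_j\varepsilon_j(s)|}{\sum_jW_j}\,ds\le Ch_J^{-2}Z_{\widehat\nu}\le Ch_J.$$

Finally, $h_K\le2c_2h_n$, and $h_J^{b_2}\le h_K$ for large $n$. This proves (i).

For (ii), use Lemma 6 with $h=c_1h_n$. On $\{N_n(h)=0\}$, an estimator takes the same value under both laws, so it misses one of the two targets by at least half their distance. The two error probabilities therefore sum to at least $\mathbb P(N_n(h)=0)$, which tends to one by Corollary 1.

For (iii), choose $\gamma\ge\sup_n\gamma_n$ with $3e^{-\gamma^2/2}\le1/2$. Theorem 1(ii) gives a fixed small $h$ such that $\mathbb P(N_n(h)=0)\ge1/2$ for all $n$. The same argument applies, with two laws that do not depend on $n$. □

#### 3.2.1. Application to conditional mode

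Fix $\kappa\in(0,1/16]$. Let $\mathcal P_\kappa$ consist of the laws in $\mathcal P$ that also satisfy the following condition.

**(A.5)** There is $\Theta(x)\in\mathcal C$ such that $f^x(\Theta(x))-f^x(y)\ge\kappa|y-\Theta(x)|^2$ for all $y\in\mathcal C$.

Let $\widehat\Theta_n(x)$ be the smallest maximizer of $\widehat f_n^x$ on $\mathcal C$.

**Theorem 3.** *Assume* (H.2) *and* (A.4)*, and suppose that $\gamma_n\to\infty$ and that $x$ is regular. There are constants $c,C>0$, independent of $r$ and $x$, such that*

$$\lim_{n_0\to\infty}\ \sup_{\mathbb P\in\mathcal P_\kappa}\mathbb P\big(|\widehat\Theta_n(x)-\Theta(x)|>Ch_n^{b_1/2}\text{ for some }n\ge n_0\big)=0,$$

$$\liminf_{n\to\infty}\ \inf_{\check\Theta}\ \sup_{\mathbb P\in\mathcal P_\kappa}\mathbb P\big(|\check\Theta-\Theta(x)|\ge ch_n^{b_1/2}\big)\ge\frac12.$$

***Proof of Theorem* 3.** As in [19], the definition of the maximizer gives

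$$\kappa|\widehat\Theta_n(x)-\Theta(x)|^2\le f^x(\Theta(x))-f^x(\widehat\Theta_n(x))\le2\|\widehat f_n^x-f^x\|_{\mathcal C}.$$

The upper bound follows from Theorem 2(i). The two laws of Lemma 6 belong to $\mathcal P_\kappa$, so the argument for Theorem 2(ii) gives the lower bound. □

## 4. Appendix

**4.1. Proof of Lemma 1.** (a) Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality states that $\mu(A+sU)\ge\Phi(\Phi^{-1}(\mu(A))+s)$. Take $A=hB$, and use $\Phi^{-1}(e^{-\psi(h)})\ge-\sqrt{2\psi(h)}$.

(b) This is the argument of [12]. Take a maximal subset of $sU$ whose points are more than $2h$ apart. The balls of radius $h$ around them are disjoint, and each has measure at least $e^{-s^2/2-\psi(h)}$ by (4). The balls of radius $2h$ cover $sU$.

(c) The closed convex set $B(x,h)$ and the compact convex set $sU$ can be strictly separated. The separating functional can be normalized, because $\mu$ has full support. It then exceeds $s$ on $B(x,h)$, so $\phi_x(h)\le1-\Phi(s)<e^{-s^2/2}$. This is impossible for $s=\sqrt{2\psi_x(h)}$. □

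**4.2. Proof of Lemma 2.** Write $v=|v|e$, with $e$ a unit vector of $H$. Let $\widehat e$ be the associated measurable linear functional, so that $\int\widehat e^{\,2}d\mu=1$ and $\int\widehat e\,\ell\,d\mu=\ell(e)$ for $\ell\in E^*$. Put

$$\xi_i=\widehat e(X_i),\qquad X_i^\perp=X_i-\xi_ie.$$

By (H.1), $\xi$ is a standard Gaussian sequence with autocorrelation $r$, and $\mathbb E\,\xi_i\ell(X_j^\perp)=0$ for all $i,j,\ell$. The sequences $\xi$ and $X^\perp$ are therefore independent.

Let $\xi'$ be a copy of $\xi$ that is independent of $X$. Write $\gamma=\gamma(S)$, and choose $\theta\in[0,\pi/2]$ with $\gamma\sin\theta=|v|$. The sequences

$$\eta=\xi\sin\theta+\xi'\cos\theta,\qquad\zeta=\xi\cos\theta-\xi'\sin\theta$$

are copies of $\xi$, and $\eta,\zeta,X^\perp$ are independent. Let $\tau$ be the smallest index at which $\eta$ attains its maximum over $S$. Since $\tau$ is independent of $(\zeta,X^\perp)$, the variable $\zeta_\tau$ is standard normal, and $\widetilde X=\zeta_\tau e+X_\tau^\perp$ has law $\mu$. By Gaussian concentration and Lemma 1(a), the relations

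$$|\eta_\tau-\gamma|\le w,\qquad|\zeta_\tau|\le w,\qquad\widetilde X\in tB+(s-2w)U$$

hold together with probability at least $1-5e^{-w^2/2}$. When they do, inverting the rotation gives

$$X_\tau-v=\widetilde X+\big[(\eta_\tau-\gamma)\sin\theta+(\cos\theta-1)\zeta_\tau\big]e\ \in\ tB+sU,$$

$$\xi'_\tau=\eta_\tau\cos\theta-\zeta_\tau\sin\theta\ge\gamma\cos\theta-2w\ge\gamma-|v|-2w.$$

Define $S^\circ=\{i\in S:X_i-v\in tB+sU\}$. On the event above, $S^\circ$ is nonempty and $\max_{S^\circ}\xi'\ge\gamma-|v|-2w$.

The set $S^\circ$ depends only on $X$, and so is independent of $\xi'$. Concentration, applied conditionally on $X$, shows that $\max_{S^\circ}\xi'\le\gamma(S^\circ)+w$, except with probability at most $e^{-w^2/2}$. Therefore

$$\mathbb P\big(\gamma(S^\circ)\ge\gamma-|v|-3w\big)\ge1-6e^{-w^2/2}.$$

By Lemma 1(b), $sU$ is covered by at most $e^{s^2/2+\psi(t)}\le e^{s^2}$ balls of radius $2t$, with fixed centres $v'\in sU$. The corresponding sets $\{i\in S:\|X_i-v-v'\|\le3t\}$ cover $S^\circ$. By (5), one of them, $S'$, satisfies $\gamma(S')\ge\gamma(S^\circ)-\sqrt2\,s$. Since $3w+\sqrt2\,s\le3s$, the lemma follows. □

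**4.3. Proof of Lemma 3.** We use Gordon's theorem [8] in the following form. Let $(P_{ij})$ and $(Q_{ij})$ be finite centred Gaussian arrays with $\mathbb EP_{ij}P_{i'j'}\ge\mathbb EQ_{ij}Q_{i'j'}$, and with equality whenever $i=i'$. Then, for all real $\lambda_{ij}$,

$$\mathbb P\Big(\bigcap_i\bigcup_j\{P_{ij}\ge\lambda_{ij}\}\Big)\ge\mathbb P\Big(\bigcap_i\bigcup_j\{Q_{ij}\ge\lambda_{ij}\}\Big).\tag{12}$$

The set $A=B(x,h)+3\gamma U$ is closed and convex, and $E$ is separable. Its complement is therefore a countable union of half-spaces $\{\ell_j>d_j+3\gamma\}$, where $\ell_j$ is normalized and $d_j=\sup_{B(x,h)}\ell_j$. Take a standard normal $g$, a vector $X'$ of law $\mu$, and a standard Gaussian sequence $\xi$ with autocorrelation $r$, independent of each other and of the sample. For $i\le n$ and $j\le q$, put

$$P_{ij}=\ell_j(X_i)+g,\qquad Q_{ij}=\ell_j(X')+\xi_i,\qquad\lambda_{ij}=d_j+\gamma.$$

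The covariances differ by $\big(1-r(i-i')\big)\big(1-\int\ell_j\ell_{j'}\,d\mu\big)$, so (12) applies.

On the left event of (12), either $g\ge\gamma$ or $N_n(h)=0$. The right event occurs if $\min_{i\le n}\xi_i\ge-2\gamma$ and $X'$ lies in one of the first $q$ half-spaces. Since $\gamma\ge\gamma_n$, we have $\mathbb P(\min_{i\le n}\xi_i<-2\gamma)\le e^{-\gamma^2/2}$. Letting $q\to\infty$ gives

$$\mathbb P(N_n(h)=0)+e^{-\gamma^2/2}\ge1-\mu(A)-e^{-\gamma^2/2}.\qquad\square$$

**4.4. Proof of Proposition 1.** (a) For normalized $\ell$, the sequence $\ell(X_i)$ is ergodic and has the law of $\xi$. Its maximum increases to infinity almost surely, and monotone convergence applies.

(b) The upper bound follows from (5). Choose $k_0$ and $\epsilon>0$ with $r(k)\le1-\epsilon$ for $k\ge k_0$. Sudakov's minoration [14], applied to the multiples of $k_0$, gives the lower bound.

(c) Each factor equals $(1+\cos(2\pi k2^{-m_l}))/2$, so $r$ is an autocorrelation function. Expand the product of the first $j$ factors into exponentials. No nonempty signed sum of distinct numbers $2^{-m_l}$ is an integer, so this product has mean $2^{-j}$ over a period. Hence the Cesàro means of $r^2$ tend to zero. The spectral measure of $r$ thus has no atoms, and the classical Maruyama–Grenander–Fomin criterion shows that the Gaussian sequence $(X_i)$ is ergodic.

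Consider the $2^q$ indices $1+\sum_{l\in I}2^{m_l-1}\le n$, where $I\subset\{1,\dots,q\}$. Any two differ by an odd multiple of some $2^{m_l-1}$, at which $r$ vanishes. The corresponding $\xi_i$ are independent, so $\gamma_n^2\ge cq$.

For $i,j\le n$, with braces denoting fractional parts,

$$\mathbb E(\xi_i-\xi_j)^2\le2\sum_l\sin^2\big(\pi(i-j)2^{-m_l}\big)\le C\sum_{l\le q}\big(\{i2^{-m_l}\}-\{j2^{-m_l}\}\big)^2+C\frac{(i-j)^2}{n^2}.$$

For $\epsilon\le2$, the $\epsilon$-covering number of $\{1,\dots,n\}$ in the canonical distance is therefore at most $(C\sqrt{q+1}/\epsilon)^{q+1}$. Dudley's entropy bound [14] gives $\gamma_n^2\le Cq\log(2q)$. □

**4.5. Proof of Lemma 4.** Let $\mathcal H_{j-1}$ be generated by $X_j$ and by $(X_i,Y_i,C_i)$ for $i<j$. By (A.1) and (A.3), $\mathbb E(\varepsilon_j(s)\mid\mathcal H_{j-1})=0$ and $|\varepsilon_j(s)|\le1/\bar G(1)$.

Put $Q=2^{8\nu^2}$ and $D_j=N_j(2^{-\nu})\vee Q$. Let $\omega_j$ denote either $K_j$ or $2^\nu\rho_jK_j$. In both cases $|\omega_j|\le\mathbf 1_{\{\|X_j-x\|\le2^{-\nu}\}}$, and $\omega_j/D_j$ is $\mathcal H_{j-1}$-measurable. So $V_k=\sum_{j\le k}\omega_j\varepsilon_j(s)/D_j$ is a martingale. By Doob's inequality,

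$$\mathbb E\sup_kV_k^2\le C\sum_{i\ge1}(i\vee Q)^{-2}\le C/Q.$$

Since $D_j$ is nondecreasing, summation by parts gives $|\sum_{j\le n}\omega_j\varepsilon_j(s)|\le2D_n\sup_k|V_k|$ for every $n$. Dividing by $D_n$, integrating over $s$ and taking expectations yields $\mathbb EZ_\nu\le CQ^{-1/2}$. □

**4.6. Proof of Lemma 5.** Put $p_1=p_0\bar G(1)/2$. We have $\mathbb P(T_j\ge1\mid\mathcal H_{j-1})\ge2p_1$. By Azuma's inequality, $R_n(1)\ge p_1n$, except with probability at most $e^{-cn}$.

Now condition on all the $Y_j$. The $C_j$ remain i.i.d., and they are censored at the fixed times $Y_j$. With $\Lambda=-\log\bar G$, the process

$$\mathcal M(s)=\sum_{j\le n}\mathbf 1_{\{T_j\le s,\ \Delta_j=0\}}-\int_{-\infty}^sR_n\,d\Lambda$$

is a martingale in $s\le1$, with predictable variation $\int_{-\infty}^sR_n\,d\Lambda$. On $\{R_n(1)\ge p_1n\}$, the Duhamel identity [7] reads

$$1-\frac{\bar G_n(s)}{\bar G(s)}=\int_{-\infty}^s\frac{\bar G_n(u-)}{\bar G(u)}\,\frac{\mathbf 1_{\{R_n(u)\ge p_1n\}}}{R_n(u)}\,d\mathcal M(u),\qquad s\le1.$$

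The right side is a martingale whose jumps and predictable variation are at most $C/n$, whatever the $Y_j$ are. A martingale with jumps at most $b$ and predictable variation at most $V$ reaches $t$ in absolute value with probability at most $2\exp(-t^2/(2(V+bt)))$; see [20]. Taking $t=n^{-1/4}$ completes the proof. □

**4.7. Proof of Lemma 6.** Let $f_0(y)=1/3-y^2/8$ on $[-1,1]$, and place the remaining mass $5/12$ on $(1,\infty)$. Let $\chi$ be a smooth odd function, supported in $[-1,1]$, with $\chi'(0)=1$. Take $h$ so small that $\omega=h^{b_1/2}<y_0$, and define

$$f_0^u=f_0,\qquad f_1^u(y)=f_0(y)+\epsilon\big(h^{b_1}-\|u-x\|^{b_1}\big)_+\,\chi(y/\omega).$$

Here $\epsilon>0$ is fixed so that $\epsilon\chi$, $\epsilon\chi'$ and $\epsilon\chi''$ are bounded by $1/8$ in absolute value. Both families consist of densities with mass $5/12$ on $(1,\infty)$. For $y,y'\in[-1,1]$, their increments are at most $\frac18\|u-u'\|^{b_1}+\frac38|y-y'|$. So both satisfy (A.2).

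We have $\|f_1^x-f_0^x\|_{\mathcal C}=\epsilon\|\chi\|_\infty h^{b_1}$. On $(-1,1)$, the second derivative of $f_1^x$ lies in $[-1/2,-1/8]$, and its first derivative at zero is $\epsilon\omega$. Its maximizer therefore lies in $[2\epsilon\omega,8\epsilon\omega]\subset(0,y_0)$. The maximizer of $f_0^x$ on $\mathcal C$ is zero.

Finally, take i.i.d. uniform variables independent of the curves and the censoring times. Under each law, generate $Y_i$ by applying the conditional quantile function at $X_i$ to the $i$th uniform variable. Then (A.1) holds, and the two responses coincide whenever $\|X_i-x\|>h$. Each resulting process is a stationary factor of the product of $(X_i)$ with an i.i.d. sequence, so it is ergodic when $(X_i)$ is. □

## References

1. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference*, **3** (2014), 224-294.

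2. J. Barrientos-Marin, F. Ferraty and P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Stat.*, **22** (2010), 617-632.

3. V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

4. G. Chagny and A. Roche, Adaptive and minimax estimation of the cumulative distribution function given a functional covariate, *Electron. J. Stat.*, **8** (2014), 2352-2404.

5. S. Dereich, Small ball probabilities around random centers of Gaussian measures and applications to quantization, *J. Theoret. Probab.*, **16** (2003), 427-449.

6. F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis*, Springer, 2006.

7. R. D. Gill, *Censoring and Stochastic Integrals*, Mathematisch Centrum, Amsterdam, 1980.

8. Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.*, **50** (1985), 265-289.

9. D. Khoshnevisan, D. A. Levin and P. J. Méndez-Hernández, Capacities in Wiener space, quasi-sure lower functions, and Kolmogorov's ε-entropy, *Stochastic Process. Appl.*, **118** (2008), 1723-1737.

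10. J. H. Kim and J. R. Roche, Covering cubes by random half cubes, with applications to binary neural networks, *J. Comput. System Sci.*, **56** (1998), 223-252.

11. J. T. N. Krebs, The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions, arXiv:1806.10196.

12. J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, *J. Funct. Anal.*, **116** (1993), 133-157.

13. N. Laïb and D. Louani, Rates of strong consistencies of the regression function estimator for functional stationary ergodic data, *J. Statist. Plann. Inference*, **141** (2011), 359-372.

14. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

15. W. V. Li and Q.-M. Shao, Gaussian processes: inequalities, small ball probabilities and applications, in *Handbook of Statistics*, Vol. 19, North-Holland, 2001, 533-597.

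16. A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, *Electron. J. Stat.*, **6** (2012), 1745-1778.

17. E. Masry, Nonparametric regression estimation for dependent functional data: asymptotic normality, *Stochastic Process. Appl.*, **115** (2005), 155-177.

18. A. Meister, Optimal classification and nonparametric regression for functional data, *Bernoulli*, **22** (2016), 1729-1744.

19. R. Rouane, S. Ayad, A. Laksaci and S. Rahmani, Local linear estimation for ergodic data under random censorship model in high dimensional statistics, *Bull. Inst. Math. Acad. Sin. (N.S.)*, **18** (2023), 15-39.

20. S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, *Ann. Statist.*, **23** (1995), 1779-1801.
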